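\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rv}{\mathcal{R}}
\newcommand{\ball}{\overline{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\title{Projected and Proximal Subgradient Methods Beyond Criticality: Strong Stationarity and the Part of It Attainable at Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
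Kanzow, Kr\"uger and Lehmann proved that a projected subgradient method for upper-$\mathcal C^2$ functions on a closed set $D\subseteq\R^n$ accumulates at points where \emph{one} negative subgradient is a proximal normal. We give a deterministic extension at whose accumulation points \emph{every} negative subgradient is a proximal normal. The constraint may also be replaced by a lower semicontinuous regularizer. Our main concern is how much of this stronger property can be had at polynomial cost. For every closed set, the method certifies it for a copy of the whole subdifferential shrunk by the factor $1/(4n)$, at the iteration rate of the original method. For sparsity, rank and complementarity constraints, and for separable regularizers, no shrinking is needed. In general, the factor is optimal up to $O(\log n)$, even among randomized methods.
\end{abstract}

\section{Introduction}

We study the problem
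\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\ \Phi(x):=\varphi(x)+g(x),
\end{equation}
where $\varphi$ is upper-$\mathcal C^2$ and $g$ is lower semicontinuous. The leading case is the indicator function $g=\delta_D$ of a closed, possibly nonconvex set $D$. We have access to function values, to one arbitrary subgradient of $\varphi$ at any requested point, and to the proximal mapping of $g$.

For smooth $\varphi$ with locally Lipschitz gradient, Olikier and Waldspurger \cite{OW} showed that projected gradient descent with a linesearch accumulates at proximally stationary points; see \cite{Pauwels,TSP} for constant stepsizes. Kanzow, Kr\"uger and Lehmann \cite[Theorem 3.5]{KKL} extended this to upper-$\mathcal C^2$ functions. The accumulation points $x^*$ of their method are \emph{proximal critical}:
\begin{equation}\label{eq:critical}
 -w\in N^P_D(x^*)\quad\text{for some }w\in\partial\varphi(x^*).
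\end{equation}
They also observed \cite[Proposition 2.5]{KKL} that local minimizers satisfy
\begin{equation}\label{eq:strong}
 -w\in N^P_D(x^*)\quad\text{for all }w\in\partial\varphi(x^*).
\end{equation}
We call \eqref{eq:strong} \emph{strong stationarity}. It excludes tangent directions of first-order descent, which \eqref{eq:critical} does not. For example, let $\varphi(x)=x^2+\min\{0,x\}$ and $D=\R$. With $x^0>0$ and stepsizes below $1/2$, the method of \cite{KKL} converges to $0$, where $\varphi$ decreases to the left with slope one. The final section of \cite{KKL} asks for methods with stronger stationarity guarantees and for an extension to proximal terms.

We answer both questions. To measure the cost, we interpolate between \eqref{eq:critical} and \eqref{eq:strong} and call $x^*$ \emph{$\theta$-stationary}, for $\theta\in[0,1]$, if
\[
 -\big((1-\theta)c+\theta\,\partial\varphi(x^*)\big)\subseteq N_D^P(x^*)
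 \quad\text{for some }c\in\partial\varphi(x^*).
\]
Thus \cite{KKL} treats $\theta=0$. We prove the following.
\begin{enumerate}
\item All accumulation points of our deterministic method are $1$-stationary, for every closed set and also for general $g$ (Theorem~\ref{thm:global}).
\item For $\theta=1/(4n)$ the guarantee is quantitative. A squared stationarity residual of order $1/K$ is reached in $O(K)$ iterations, with $O(n^2K\log^2K)$ subgradients in total (Theorem~\ref{thm:rate}). The iteration count has the order obtained for $\theta=0$ in \cite[Proposition 3.4]{KKL}.
\item For sparsity, rank and complementarity constraints and for separable $g$, the quantitative guarantee holds with $\theta=1$, the constants changing by a factor $O(n)$ (Theorem~\ref{thm:structured}). This covers the Robust PCA model of \cite{KKL}.
\item On general sets, every method, randomized or not, needs a number of subgradients that is at least of order $\theta e^{\theta n/108}$ (Theorem~\ref{thm:lower}). Polynomial cost therefore forces $\theta=O(\log n/n)$.
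\end{enumerate}

The closest earlier work concerns directional stationarity in difference-of-convex programming. Pang, Razaviyayn and Alvarado \cite{PRA} enumerate or sample the nearly active pieces of an explicit maximum; see \cite{LHP,Niu} for recent methods of this type. Beck and Hallak \cite{BH} use positive spanning sets of feasible directions on polyhedra. Random perturbations \cite{FY} and random search directions \cite{GH1,GH2} give directional stationarity almost surely. These works rely on convex feasible sets or convex subproblems. Statement~1 is a deterministic counterpart for arbitrary closed sets, and it uses a dense sequence of directions, as direct search does \cite{AD}.

Statements 2 and 3 involve no dense search. They rest on the fact that the proximal normal cone is convex even when $D$ is not. It is therefore enough to test the vertices of a large simplex in the subdifferential. We find such a simplex by adapting the barycentric spanner construction of Awerbuch and Kleinberg \cite{AK}. To our knowledge, $\theta$-stationarity and statements 2--4 are new.

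Section~\ref{sec:background} introduces the stationarity measures. Section~\ref{sec:method} contains the method and its analysis, Section~\ref{sec:structured} treats structured problems, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:final} lists what remains open.

Notation: $\R^n$ carries the Euclidean norm and has the standard basis $e_1,\dots,e_n$. Matrices are identified with vectors, so that $n$ is their number of entries. We write $\ball_r(x)$ for a closed ball and $\Pi_D$ for the set-valued projection onto $D$. A number is \emph{dyadic} if it equals $2^{-j}$ for an integer $j\ge1$.

\section{Background Material}\label{sec:background}

The following assumption is in force throughout. For $g=\delta_D$ it is implied by the hypotheses of \cite[Theorem 3.5]{KKL}.

\begin{assumption}
The function $\varphi:\R^n\to\R$ is upper-$\mathcal C^2$, the function $g:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and bounded below, and $\inf\Phi>-\infty$.
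\end{assumption}

We write $\partial\varphi$ for the Clarke subdifferential. It contains the limiting one, so statements about all Clarke subgradients cover both conventions of \cite{KKL}. The upper-$\mathcal C^2$ property is used only in the following form \cite[Proposition 2.2 and Lemma 2.3]{KKL}: $\varphi$ is locally Lipschitz, and every compact set admits $\kappa>0$ with
\begin{equation}\label{eq:descent}
 \varphi(y)\le\varphi(x)+\ip{w}{y-x}+\kappa\|y-x\|^2
\end{equation}
for all $x,y$ in that set and all $w\in\partial\varphi(x)$. The mapping $\partial\varphi$ is locally bounded, with closed graph and nonempty convex values. Hence the Goldstein subdifferentials \cite{Goldstein}
\[
 \partial_t\varphi(x):=\conv\bigcup_{x'\in\ball_t(x)}\partial\varphi(x')
\]
are compact and convex, and their intersection over $t>0$ is $\partial\varphi(x)$.

For $x\in\dom g$, $w\in\R^n$ and $\tau>0$, define the \emph{model decrease} and the \emph{gap} by
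\begin{align*}
 m(x,w,y)&:=g(x)-g(y)-\ip{w}{y-x},\\
 G_\tau(x,w)&:=\max_y\Big\{m(x,w,y)-\frac{\|y-x\|^2}{2\tau}\Big\}\ \ge 0 .
\end{align*}
For smooth $\varphi$ and $w=\nabla\varphi(x)$, the gap is the difference between $\Phi$ and its forward-backward envelope \cite{TSP}. The set of maximizers is denoted by $P_\tau(x,w)$. It is the proximal mapping of $\tau g$ at $x-\tau w$, and equals $\Pi_D(x-\tau w)$ if $g=\delta_D$. Since $g$ is bounded below, its proximal subdifferential is
\[
 \partial^Pg(x)=\{-w\mid G_\tau(x,w)=0\text{ for some }\tau>0\},
\]
and $\partial^P\delta_D=N^P_D$.

\begin{lemma}\label{lem:gap}
Let $x\in\dom g$, $w,e\in\R^n$ and $\tau>0$.
\begin{itemize}
\item[(a)] $G_\tau(x,w)$ is convex in $w$, nondecreasing in $\tau$, and lower semicontinuous in $(x,w)$.
\item[(b)] If $y\in P_\tau(x,w)$, then $m(x,w,y)\ge\max\{G_\tau(x,w),\|y-x\|^2/(2\tau)\}$.
\item[(c)] $G_{\tau/2}(x,w+e)\le G_\tau(x,w)+\tau\|e\|^2/2$.
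\item[(d)] If $y\in P_{\tau/2}(x,w)$, then $\|y-x\|^2\le2\tau G_\tau(x,w)$.
\end{itemize}
\end{lemma}

\begin{proof}
The gap is a supremum of functions with the properties in (a). In (b), the model decrease is the sum of the two nonnegative terms on the right. Part (c) follows from $-\ip{e}{y-x}-\|y-x\|^2/(2\tau)\le\tau\|e\|^2/2$. In (d), part (b) gives $m(x,w,y)\ge\|y-x\|^2/\tau$, and we insert $y$ into the definition of $G_\tau$.
\end{proof}

\begin{definition}
Let $\theta\in[0,1]$. A point $x\in\dom g$ is \emph{$\theta$-stationary} if there is $c\in\partial\varphi(x)$ such that $-((1-\theta)c+\theta w)\in\partial^Pg(x)$ for all $w\in\partial\varphi(x)$. For $\theta=0$ and $\theta=1$ we say \emph{proximal critical} and \emph{strongly stationary}, respectively.
\end{definition}

The condition becomes stronger as $\theta$ grows, because $\partial\varphi(x)$ is convex. By \eqref{eq:descent}, local minimizers of $\Phi$ satisfy it with $\theta=1$. If $\partial^Pg(x)$ is an affine subspace, all $\theta>0$ give the same condition.

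An approximate version has to take subgradients at nearby points into account. In the example of the introduction, $\varphi$ is differentiable at each iterate and the derivatives tend to zero, yet the limit is not $\theta$-stationary for any $\theta>0$. Since the distance to the relevant kink is unknown, we ask for an estimate on a whole range of radii.

\begin{definition}\label{def:cert}
For $x\in\dom g$ and $t\in(0,1]$, let
\[
 r_{\theta,\tau}(x,t):=\min_{c\in\partial_t\varphi(x)}\ \max_{w\in\{c\}\cup\partial_{t^2}\varphi(x)}
 G_\tau\big(x,(1-\theta)c+\theta w\big).
\]
We say that $x$ is \emph{$\theta$-stationary to accuracy $\varepsilon$}, with positive constants $(\tau,C,t_0)$, if $r_{\theta,\tau}(x,t)\le Ct$ for all dyadic $t\in[\varepsilon,t_0]$.
\end{definition}

For $\theta=1$ the residual is simply $\max\{G_\tau(x,w)\mid w\in\partial_{t^2}\varphi(x)\}$. By Lemma~\ref{lem:gap}(d), accuracy $\varepsilon$ corresponds to steps of length $O(\sqrt\varepsilon)$. The notion passes to limits.

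\begin{proposition}\label{prop:limit}
Let $x^k\to x\in\dom g$, where $x^k$ is $\theta$-stationary to accuracy $\varepsilon_k\to0$ with fixed constants. Then $x$ is $\theta$-stationary.
\end{proposition}

\begin{proof}
Fix a dyadic $t\le t_0$. For large $k$ we have $\varepsilon_k\le t$, $\partial\varphi(x)\subseteq\partial_{t^2}\varphi(x^k)$ and $\partial_t\varphi(x^k)\subseteq\partial_{2t}\varphi(x)$. Let $c_t\in\partial_{2t}\varphi(x)$ be an accumulation point of the minimizers in $r_{\theta,\tau}(x^k,t)$. Lower semicontinuity gives $G_\tau(x,(1-\theta)c_t+\theta w)\le Ct$ for all $w\in\partial\varphi(x)$. Any accumulation point $c$ of $c_t$ as $t\to0$ belongs to $\partial\varphi(x)$ and makes all these gaps vanish.
\end{proof}

\section{Nonmonotone Linesearch Method with Probing}\label{sec:method}

Our method tries several subgradients in one iteration. They are collected near the current point, and the next lemma explains where to look: a subgradient at $x-tu$ almost maximizes $\ip{\cdot}{u}$ over $\partial_{t^2}\varphi(x)$.

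\begin{lemma}\label{lem:probe}
Suppose that on $\ball_1(x)$ all subgradients have norm at most $L$ and \eqref{eq:descent} holds. Let $0<t\le\min\{1,(2L+8\kappa)^{-2}\}$, $\|u\|=1$ and $v\in\partial\varphi(x-tu)$. Then
\[
 \ip{w}{u}\le\ip{v}{u}+\sqrt t\qquad\text{for all }w\in\partial_{t^2}\varphi(x).
\]
\end{lemma}

\begin{proof}
It suffices to consider $w\in\partial\varphi(x')$ with $\|x'-x\|\le t^2$. Adding the two inequalities \eqref{eq:descent} between $x'$ and $x-tu$ gives
\[
 \ip{w-v}{tu+x'-x}\le2\kappa\|tu+x'-x\|^2\le8\kappa t^2 .
\]
Hence $\ip{w-v}{u}\le(8\kappa+2L)t\le\sqrt t$.
\end{proof}

We use this approximate linear maximization in the determinant-doubling exchange scheme of \cite{AK}. The term $\sqrt t\,u$ below absorbs the error in Lemma~\ref{lem:probe} and allows for subdifferentials with empty interior.

\begin{algorithm}[Simplex of Subgradients]\label{alg:simplex}
The input is $x$, $v_0\in\partial\varphi(x)$ and $t\in(0,1]$.
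\begin{enumerate}
\item Set $B:=\sqrt t\,I$ and $v_1:=\dots:=v_n:=v_0$.
\item For each $i=1,\dots,n$ and both signs, let $a$ be $\pm$ the $i$-th row of $B^{-1}$ and compute
\[
 u:=a/\|a\|,\qquad v\in\partial\varphi(x-tu),\qquad b:=v-v_0+\sqrt t\,u .
\]
As soon as $\ip ab>2$, replace the $i$-th column of $B$ by $b$, set $v_i:=v$, and restart step 2.
\item If none of the $2n$ tests leads to a replacement, return $v_1,\dots,v_n$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:simplex}
Let $L$ bound the norms of the subgradients on $\ball_1(x)$. Algorithm~\ref{alg:simplex} stops after at most $2n\big(1+n\log_2(1+2L/\sqrt t)\big)$ subgradient evaluations.

Suppose also that $\kappa$ and $t$ are as in Lemma~\ref{lem:probe}. Put $\theta:=1/(4n)$ and $S:=\conv\{v_0,\dots,v_n\}\subseteq\partial_t\varphi(x)$. Then there is $c\in S$ with
\[
 (1-\theta)c+\theta\,\partial_{t^2}\varphi(x)\subseteq S+\ball_{\sqrt t/2}(0).
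\]
\end{proposition}

\begin{proof}
A replacement multiplies $|\det B|$ by $\ip ab>2$, so $B$ stays invertible. Initially $\det B=t^{n/2}$, and Hadamard's inequality gives $|\det B|\le(2L+\sqrt t)^n$ at all times. This bounds the number of replacements and proves the first claim.

Consider the final matrix $B$ and any $w\in\partial_{t^2}\varphi(x)$. For each of the last $2n$ tests, Lemma~\ref{lem:probe} yields
\[
 \ip{a}{w-v_0}\le\|a\|\big(\ip{u}{v-v_0}+\sqrt t\big)=\ip ab\le2 .
\]
Thus $\lambda:=B^{-1}(w-v_0)\in[-2,2]^n$. The $i$-th column of $B$ has the form $v_i-v_0+\sqrt t\,u_i$ with a unit vector $u_i$. Set
\[
 c:=v_0+\frac{2\theta}{1-\theta}\sum_{i=1}^n(v_i-v_0).
\]
This point does not depend on $w$, and it lies in $S$ because $2\theta n/(1-\theta)\le2/3$. We have
\[
 (1-\theta)c+\theta w=\Big[v_0+\sum_{i=1}^n\theta(2+\lambda_i)(v_i-v_0)\Big]+\theta\sqrt t\sum_{i=1}^n\lambda_iu_i .
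\]
The coefficients $\theta(2+\lambda_i)$ lie in $[0,1/n]$, so the bracket belongs to $S$. The last term has norm at most $\sqrt t/2$.
\end{proof}

We now state the method. Like \cite[Algorithm 3.2]{KKL}, it uses the reference values of Zhang and Hager \cite{ZH}. The integer $J_k$ is the number of radii examined in iteration $k$. For $J_k\equiv0$ and $g=\delta_D$, the iteration is the one of \cite{KKL}. Fix a sequence $d_1,d_2,\dots$ that is dense in the unit sphere.

\begin{algorithm}[Nonmonotone Proximal Subgradient Method with Probing]\label{alg:main}
Choose $x^0\in\dom g$, $0<\tau_{\min}\le\tau_{\max}<\infty$, $\sigma,\beta\in(0,1)$, $p_{\min}\in(0,1]$ and integers $J_k\ge0$. Set $\Rv_0:=\Phi(x^0)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $w^k\in\partial\varphi(x^k)$. This is the \emph{trial vector of radius $0$}.
\item For $j=1,\dots,J_k$ and $t=2^{-j}$, compute the \emph{trial vectors of radius $t$}. These are the output of Algorithm~\ref{alg:simplex} for $(x^k,w^k,t)$, together with one subgradient at $x^k-tu$ for each $u\in\{\pm e_1,\dots,\pm e_n,d_1,\dots,d_j\}$.
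\item Choose $\tau_k\in[\tau_{\min},\tau_{\max}]$. For each trial vector $v$, of radius $t$ say, test $\tau=\tau_k,\beta\tau_k,\beta^2\tau_k,\dots$ as long as $\tau\ge t$. Each test picks $y\in P_\tau(x^k,v)$, and the search ends successfully once
\begin{equation}\label{eq:armijo}
 \Phi(y)\le\Rv_k-\sigma\,m(x^k,v,y).
\end{equation}
\item Among the successful searches, take one with the largest value $m(x^k,v,y)$. Call this value $m_k$ and set $x^{k+1}:=y$.
\item Choose $p_{k+1}\in[p_{\min},1]$ and set $\Rv_{k+1}:=(1-p_{k+1})\Rv_k+p_{k+1}\Phi(x^{k+1})$.
\end{enumerate}
\end{algorithm}

The method needs no problem constants, but the analysis does. We call positive numbers $(L,\kappa)$ \emph{valid at $x^k$} if the subgradients on $\ball_1(x^k)$ have norm at most $L$, and \eqref{eq:descent} holds whenever $x\in\ball_1(x^k)$ and $y$ lies in $\ball_1(x^k)$ or in some $P_\tau(x^k,v)$ with $\tau\le\tau_{\max}$ and $\|v\|\le L$.

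Every bounded subset of $\{\Phi\le\Phi(x^0)\}$ has a common valid pair. Indeed, $g$ is bounded on such a set, and by Lemma~\ref{lem:gap}(b) the points $y\in P_\tau(x^k,v)$ satisfy
\[
 \frac{\|y-x^k\|^2}{2\tau_{\max}}\le g(x^k)-\inf g+L\|y-x^k\|,
\]
so they stay in a compact set. With a valid pair we associate
\begin{equation}\label{eq:constants}
\begin{gathered}
 \tau^*:=\frac{1-\sigma}{8\kappa},\qquad
 \bar\tau:=\min\{\tau_{\min},\beta\tau^*\},\qquad
 t_0:=\min\Big\{\frac12,\bar\tau,\frac1{(2L+8\kappa)^{2}}\Big\},\\
 C_1:=\frac{4(L+\kappa)}{1-\sigma},\qquad C:=1+C_1+\bar\tau .
\end{gathered}
\end{equation}
The dimension does not enter these formulas.

A search along a subgradient from a different point may fail. The next lemma shows that the gap is small whether it fails or not.

\begin{lemma}\label{lem:search}
Let $\Rv_k\ge\Phi(x^k)$, and let $(L,\kappa)$ be valid at $x^k$. Then the search for $w^k$ succeeds, and every trial vector $v$ of radius $t\in[0,t_0]$ satisfies
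\[
 G_{\bar\tau}(x^k,v)\le m_k+C_1t .
\]
\end{lemma}

\begin{proof}
We have $v\in\partial\varphi(x')$ for some $x'\in\ball_t(x^k)$. Let $\tau$ be the first member of $\tau_k,\beta\tau_k,\dots$ that does not exceed $\tau^*$. Then $\tau\ge\bar\tau\ge t$. Let $y\in P_\tau(x^k,v)$ and $m:=m(x^k,v,y)$. Inequality \eqref{eq:descent} at $x'$ gives
\[
 \varphi(y)\le\varphi(x^k)+\ip{v}{y-x^k}+2Lt+2\kappa t^2+2\kappa\|y-x^k\|^2 .
\]
By Lemma~\ref{lem:gap}(b), the last term is at most $4\kappa\tau m\le(1-\sigma)m/2$. Therefore
\[
 \Phi(y)\le\Rv_k-\sigma m-\frac{1-\sigma}2\,(m-C_1t).
\]
So $\tau$ can be rejected only if $m<C_1t$. This is impossible for $t=0$, which proves the first claim.

In general there are two cases. If the search succeeds with a stepsize at least $\tau$, its model decrease is at most $m_k$ by step 4. Otherwise it rejects $\tau$, and $m<C_1t$. In both cases Lemma~\ref{lem:gap}(a) and (b) give the estimate.
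\end{proof}

The following properties of the reference values are standard; compare \cite{DeMarchi} and \cite[Lemma 3.3]{KKL}.

\begin{lemma}\label{lem:basic}
Algorithm~\ref{alg:main} is well defined, and:
\begin{itemize}
\item[(a)] $\Phi(x^{k+1})\le\Rv_{k+1}\le\Rv_k-\sigma p_{\min}m_k$ for all $k$.
\item[(b)] $\sum_km_k\le\Delta:=(\Phi(x^0)-\inf\Phi)/(\sigma p_{\min})$, and $\|x^{k+1}-x^k\|\to0$.
\item[(c)] $\{\Rv_k\}$ and $\{\Phi(x^k)\}$ converge to the same real number.
\end{itemize}
\end{lemma}

\begin{proof}
If $\Phi(x^k)\le\Rv_k\le\Rv_0$, iteration $k$ is well defined by Proposition~\ref{prop:simplex} and Lemma~\ref{lem:search}. Then \eqref{eq:armijo} and step 5 give (a), and induction applies. Summing (a) and using $m_k\ge\|x^{k+1}-x^k\|^2/(2\tau_{\max})$ proves (b). The sequence $\{\Rv_k\}$ is monotone and bounded, and $\Phi(x^{k+1})=\Rv_k+(\Rv_{k+1}-\Rv_k)/p_{k+1}$. This proves (c).
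\end{proof}

We can now prove the quantitative result. It makes no use of the directions $d_j$.

\begin{theorem}\label{thm:rate}
\begin{itemize}
\item[(a)] If $(L,\kappa)$ is valid at $x^k$, then $x^k$ is $\frac1{4n}$-stationary to accuracy
\[
 \varepsilon_k:=\max\{m_k,2^{-J_k}\},
\]
with the constants $(\bar\tau/2,C,t_0)$ from \eqref{eq:constants}.
\item[(b)] Suppose that one pair $(L,\kappa)$ is valid at all iterates, as is the case if they are bounded. Let $J_k=\lceil\log_2(k+2)\rceil$. Then, for every $K\ge2$,
\[
 \min_{K\le k<2K}\varepsilon_k\le\frac{\max\{1,\Delta\}}K .
\]
The first $2K$ iterations use $O(n^2K\log^2K)$ subgradients and $O(nK\log^3K)$ proximal steps and function values. The implied constants depend only on $L$, $\kappa$ and the linesearch parameters.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $t\in[\varepsilon_k,t_0]$ be dyadic. This radius is examined in iteration $k$. Take $\theta$, $S$ and $c$ from Proposition~\ref{prop:simplex}. By Lemma~\ref{lem:search}, we have $G_{\bar\tau}(x^k,\cdot)\le(1+C_1)t$ at $v_0,\dots,v_n$, and by convexity on all of $S$. For $w\in\{c\}\cup\partial_{t^2}\varphi(x^k)$, the vector $(1-\theta)c+\theta w$ is within distance $\sqrt t/2$ of $S$. Lemma~\ref{lem:gap}(c) gives
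\[
 r_{\theta,\bar\tau/2}(x^k,t)\le(1+C_1)t+\bar\tau t/8\le Ct .
\]

(b) By Lemma~\ref{lem:basic}(b), some $k$ in the given range has $m_k\le\Delta/K$, and $2^{-J_k}\le1/K$. By Proposition~\ref{prop:simplex}, the radius $2^{-j}$ costs $O(n^2j)$ subgradients. It produces $3n+j$ trial vectors, each with $O(j)$ tests. The search for $w^k$ needs $O(1)$ tests, since it stops at a stepsize of at least $\bar\tau$. It remains to sum over $j\le J_k$ and $k<2K$.
\end{proof}

For the global convergence result, each radius only has to be examined at bounded intervals:
\begin{equation}\label{eq:schedule}
 \text{for each $j$ there is $N_j$ with }\max\{J_k,\dots,J_{k+N_j}\}\ge j\text{ for all }k .
\end{equation}
This holds if $J_k\to\infty$. It also holds if $J_k\ge j$ precisely when $2^jn^2$ divides $k+1$, for $j\ge1$. With the latter schedule, a bounded run uses only $O(1)$ subgradients and proximal steps per iteration on average.

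\begin{theorem}\label{thm:global}
Let $x^*$ be an accumulation point of a sequence generated by Algorithm~\ref{alg:main}.
\begin{itemize}
\item[(a)] The point $x^*$ is proximal critical, $\Phi(x^k)\to\Phi(x^*)$, and $\Rv_k\downarrow\Phi(x^*)$.
\item[(b)] If \eqref{eq:schedule} holds, then $x^*$ is strongly stationary. More precisely, there is a single $\bar\tau>0$ such that
\[
 x^*\in P_{\bar\tau}(x^*,w)\qquad\text{for all }w\in\partial\varphi(x^*).
\]
For $g=\delta_D$, this gives $-\partial\varphi(x^*)\subseteq N_D^P(x^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
Lower semicontinuity gives $\Phi(x^*)\le\Phi(x^0)$, so $x^*\in\dom g$. Choose $(L,\kappa)$ valid at $x^*$ and at all iterates in $\ball_1(x^*)$. By Lemma~\ref{lem:gap}(a), the set
\[
 Z:=\{v\mid\|v\|\le L,\ G_{\bar\tau}(x^*,v)=0\}
\]
is compact and convex.

(a) Take a subsequence along which $x^k\to x^*$ and $w^k\to w^*\in\partial\varphi(x^*)$. Along it, $G_{\bar\tau}(x^k,w^k)\le m_k\to0$, and hence $w^*\in Z$. Inserting $y=x^*$ into the definition of this gap gives
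\[
 g(x^k)\le g(x^*)+\ip{w^k}{x^*-x^k}+\frac{\|x^*-x^k\|^2}{2\bar\tau}+m_k .
\]
Together with lower semicontinuity, this shows $\Phi(x^k)\to\Phi(x^*)$ along the subsequence. Lemma~\ref{lem:basic} completes the proof of (a).

(b) Fix $l$. Let $j\ge l$ be so large that $t:=2^{-j}\le t_0$. By \eqref{eq:schedule} and $\|x^{k+1}-x^k\|\to0$, there is a subsequence with $x^k\to x^*$ and $J_k\ge j$. Along it, the trial vectors computed at $x^k-td_l$ have an accumulation point $v^{(j)}\in\partial\varphi(x^*-td_l)$. Lemma~\ref{lem:search} with lower semicontinuity, and Lemma~\ref{lem:probe} at $x^*$, give
\[
 G_{\bar\tau}(x^*,v^{(j)})\le C_1t,\qquad
 \ip{v^{(j)}}{d_l}\ge\max_{w\in\partial\varphi(x^*)}\ip{w}{d_l}-\sqrt t .
\]
Passing to an accumulation point of $v^{(j)}$ as $j\to\infty$, we obtain
\[
 \max_{v\in Z}\ip{v}{d_l}\ge\max_{w\in\partial\varphi(x^*)}\ip{w}{d_l}.
\]
Both sides are continuous in the direction, and the $d_l$ are dense. The inequality therefore holds for all directions, and the separation theorem yields $\partial\varphi(x^*)\subseteq Z$.
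\end{proof}

\section{Sparse, Low-Rank and Complementarity Constraints}\label{sec:structured}

For the constraints that motivate \cite{KKL}, the rate of Theorem~\ref{thm:rate} applies to the whole subdifferential. The following reflection property is the key for sparsity and rank constraints. It holds uniformly on $D$, in particular at and near the singular points.

\begin{lemma}\label{lem:reflect}
Let $g=\delta_D$, where $D$ is the set of vectors with at most $s$ nonzero entries or the set of matrices of rank at most $s$. Then $G_\tau(x,-c/3)\le G_\tau(x,c)$ for all $x\in D$, $c\in\R^n$ and $\tau>0$.
\end{lemma}

\begin{proof}
For vectors, let $E$ be the coordinate projection onto the support of $x$. For matrices, let $E$ be left multiplication by the orthogonal projector onto the column space of $x$. In both cases $Ex=x$, the range of $E$ lies in $D$, and the isometry $2E-I$ maps $D$ into $D$.

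Given $y\in D$, put $y':=(2E-I)y$ and $y'':=E(2x-y)$. Both points lie in $D$, within distance $\|y-x\|$ of $x$, and
\[
 (y'-x)+2(y''-x)=-(y-x).
\]
Consequently,
\[
 \tfrac13\ip{c}{y-x}=-\tfrac13\ip{c}{y'-x}-\tfrac23\ip{c}{y''-x}\le G_\tau(x,c)+\frac{\|y-x\|^2}{2\tau}.
\]
Since $y\in D$ was arbitrary, the claim follows.
\end{proof}

\begin{theorem}\label{thm:structured}
Let $(L,\kappa)$ be valid at $x^k$. In each of the following cases, $x^k$ is $1$-stationary to the accuracy $\varepsilon_k$ of Theorem~\ref{thm:rate}, with constants $(\bar\tau/(32n),16nC,t_0)$.
\begin{itemize}
\item[(a)] $g=\delta_D$, with $D$ as in Lemma~\ref{lem:reflect}.
\item[(b)] $g$ is a sum of functions of disjoint blocks of variables, each of which is either a function of one variable or the indicator function of $\{(a,b)\in\R^2\mid a,b\ge0,\ ab=0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $x=x^k$. Fix a dyadic $t\in[\varepsilon_k,t_0]$ and $w\in\partial_{t^2}\varphi(x)$.

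(a) Put $\tau=\bar\tau/2$ and $\theta=1/(4n)$. By Theorem~\ref{thm:rate}(a) and Lemma~\ref{lem:reflect}, there is $c$ such that $G_\tau(x,\cdot)\le Ct$ at $(1-\theta)c+\theta w$ and at $-c/3$. Moreover, $G_\tau(x,0)=0$. The convex combination
\[
 \frac\theta4w=\frac14\big((1-\theta)c+\theta w\big)+\frac{3(1-\theta)}4\Big(-\frac c3\Big)+\frac{3\theta}4\cdot0
\]
shows that $G_\tau(x,\theta w/4)\le Ct$. For an indicator function, $G_\tau(x,\lambda w)=\lambda G_{\lambda\tau}(x,w)$ for all $\lambda>0$. The choice $\lambda=1/(16n)$ gives the claim.

(b) Let $V$ be the set of trial vectors computed at the points $x\pm te_i$. By Lemma~\ref{lem:probe}, the smallest box containing $V$ has an element $w'$ with $\|w-w'\|\le\sqrt{nt}$. The gap is a sum of nonnegative gaps, one for each block. By Lemma~\ref{lem:search}, each block gap with stepsize $\bar\tau$ is at most $\gamma:=(1+C_1)t$ at every $v\in V$. We claim that each block gap with stepsize $\bar\tau/3$ is at most $3\gamma$ at $w'$.

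For a block of one variable this follows from convexity and monotonicity in the stepsize. For a complementarity block, restrict all vectors to the block and assume by symmetry that $x=(a,0)$. If $y=(b,0)$, a suitable $v\in V$ gives
\[
 -\ip{w'}{y-x}\le-\ip{v}{y-x}\le\gamma+\frac{\|y-x\|^2}{2\bar\tau}.
\]
If $y=(0,b)$, choose $v,v'\in V$ with $v_2\le w_2'$ and $v_1'\ge w_1'$, where subscripts denote coordinates. Then
\[
 -\ip{w'}{y-x}=w_1'a-w_2'b\le v_1'a+(-v_1a)+(v_1a-v_2b).
\]
The three terms are the model decreases of $v'$ at $(0,0)$, of $v$ at $(2a,0)$, and of $v$ at $(0,b)$. These points are feasible and within distance $\|y-x\|$ of $x$. Each term is therefore at most $\gamma+\|y-x\|^2/(2\bar\tau)$, which proves the claim.

Summing over the blocks and applying Lemma~\ref{lem:gap}(c), we get
\[
 G_{\bar\tau/6}(x,w)\le3n\gamma+\bar\tau nt/6\le3nCt .
\]
This implies the assertion, since $\bar\tau/(32n)\le\bar\tau/6$.
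\end{proof}

To illustrate, consider a rank constraint in the setting of Theorem~\ref{thm:rate}(b). By Lemma~\ref{lem:gap}(d), one of the first $2K$ iterates satisfies
\[
 \|y-x^k\|\le\sqrt{\bar\tau Ct}\qquad
 \text{for all }w\in\partial_{t^2}\varphi(x^k),\quad y\in\Pi_D\Big(x^k-\frac{\bar\tau}{64n}w\Big),
\]
simultaneously for all dyadic $t\in[\max\{1,\Delta\}/K,\,t_0]$. At the lower end, this is a rate $K^{-1/2}$ for \emph{every} subgradient. Proposition~\ref{prop:limit} also shows that, in the cases of Theorem~\ref{thm:structured} and under \eqref{eq:schedule}, all accumulation points remain strongly stationary if the directions $d_j$ are left out.

\section{A Lower Complexity Bound}\label{sec:lower}

We show that the factor $1/(4n)$ is nearly the best possible, already for concave $\varphi$ and convex $D$. A method may know $D$ completely and may be randomized. It learns about $\varphi$ through an oracle that returns the value and one subgradient at any point, and it outputs a point of $D$.

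Hiding a vertex behind a small spherical cap is a classical device in oracle lower bounds for convex bodies; see \cite{BGKKLS}. We hide one vertex in each of about $5/\theta$ blocks, because every center $c$ has little weight on at least one of them.

\begin{theorem}\label{thm:lower}
Let $\theta\in(0,1]$, and let $n$ and $Q\ge0$ satisfy $Q+1\le\frac\theta{14}e^{\theta n/108}$. There is a compact convex set $D\subseteq\ball_1(0)\subseteq\R^n$ with the following property. For every method making at most $Q$ oracle calls, there are a concave $4$-Lipschitz function $\varphi$ and an oracle for it such that, with probability at least $1/2$, the output $x$ is not $\theta$-stationary and satisfies
\begin{equation}\label{eq:lower}
 r_{\theta,\tau}(x,t)\ge\frac{\tau\theta^2}4\qquad\text{or}\qquad
 r_{\theta,\tau}(x,t')\ge\frac{\tau\theta^2t^2}{162}
\end{equation}
for all $\tau\in(0,1]$ and $t,t'\in(0,1/2]$.
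\end{theorem}

\begin{proof}
\emph{Construction.} Let $q:=\lceil5/\theta\rceil\le6/\theta$ and $\nu:=\lfloor n/q\rfloor-1\ge\theta n/6-2$. The hypothesis implies $\nu\ge2$. Split $x\in\R^n$ into $q$ blocks $(s_i,z_i)$, where $s_i\in\R$ and $z_i$ has dimension at least $\nu$. Let
\[
 D:=\{x\mid\|x\|\le1,\ \|z_i\|\le s_i\text{ for all }i\}.
\]
Draw independent, uniformly distributed unit vectors $a_i$ in the spaces of the $z_i$, and define
\begin{align*}
 \varphi_0(x)&:=\frac1q\sum_is_i+\min_i\big(s_i-\|z_i\|\big),\\
 \varphi(x)&:=\frac1q\sum_is_i+\min_i\big(s_i-\max\{\|z_i\|,3\ip{a_i}{z_i}\}\big).
\end{align*}
Let $h$ be the gradient of $\frac1q\sum_is_i$, and let $[\zeta]_i$ be the vector with block $i$ equal to $(1,\zeta)$ and all other blocks zero. Then $\varphi=\min_{p\in W}\ip p\cdot$, where
\[
 W:=h+\conv\big\{[\zeta]_i\ \big|\ 1\le i\le q,\ \|\zeta\|\le1\text{ or }\zeta=-3a_i\big\}.
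\]
Thus $\varphi$ is concave, and $\partial\varphi(x)\subseteq W=\partial\varphi(0)$ for all $x$. The elements of $W$ have norm at most $q^{-1/2}+\sqrt{10}<4$.

\emph{The vectors $a_i$ stay hidden.} Call $x$ \emph{blind} if $3\ip{a_i}{z_i}\le\|z_i\|$ for all $i$. We have $\varphi\le\varphi_0$, with equality at blind points. Hence $\partial\varphi_0(x)\subseteq\partial\varphi(x)$ at such points, and there we let the oracle return a fixed measurable selection of $\partial\varphi_0$.

Fix the random choices of the method and run it on $\varphi_0$ for at most $Q$ calls. Its queries and its output are at most $Q+1$ points that do not depend on the $a_i$. If they are all blind, the run on $\varphi$ is the same. A uniform unit vector $a$ in dimension at least $\nu$ satisfies $\ip az\ge\eta$, for a fixed unit vector $z$ and $\eta\in[0,1)$, with probability at most $e^{-\nu\eta^2/2}$ \cite[Lemma 2.2]{Ball}. So the output on $\varphi$ is blind except with probability at most
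\[
 (Q+1)\,q\,e^{-\nu/18}\le\tfrac6{14}e^{1/9}<\tfrac12 .
\]
By averaging, there is a fixed choice of the $a_i$ for which the output is blind with probability at least $1/2$.

\emph{Points near the origin.} Let $x\in D$ with $\|x\|\le1/4$, and let $c\in W$. Write $c=h+\sum_i\mu_i[\zeta_i]_i$ with convex weights $\mu_i$ and $\|\zeta_i\|\le3$. Choose $i$ with $\mu_i\le1/q$, and put $d:=[a_i]_i$ and $w:=h+[-3a_i]_i\in\partial\varphi(0)$. Then $\ip cd\le5/q$ and $\ip wd=1/q-2$. Hence $p:=(1-\theta)c+\theta w$ satisfies $\ip pd\le5/q-2\theta\le-\theta$. The point $y:=x+\frac{\tau\theta}2d$ lies in $D$, and $\|d\|^2=2$. Therefore
\begin{equation}\label{eq:near}
 G_\tau(x,p)\ge\frac{\tau\theta^2}2-\frac{\tau\theta^2}4=\frac{\tau\theta^2}4 .
\end{equation}

\emph{Blind points.} Let $x\in D$ be blind. For every $p\in W$,
\[
 \ip px\ge\varphi(x)=\varphi_0(x)\ge\frac1q\sum_is_i\ge\frac{\|x\|}{\sqrt2\,q}\ge\frac\theta9\|x\| .
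\]
Taking $y:=(1-\tau\theta/9)x\in D$ and using $\|x\|\le1$, we obtain
\begin{equation}\label{eq:far}
 G_\tau(x,p)\ge\frac{\tau\theta^2}{162}\|x\| .
\end{equation}

Now let the output $x$ be blind. If $\|x\|\le t^2$, then $\partial_{t^2}\varphi(x)=W$, and \eqref{eq:near} gives the first alternative in \eqref{eq:lower}. Otherwise \eqref{eq:far} gives the second. Finally, $x$ is not $\theta$-stationary, by \eqref{eq:near} if $x=0$ and by \eqref{eq:far} if $x\neq0$.
\end{proof}

To compare this with Theorem~\ref{thm:rate}, take any constants $\tau\le1$, $C\ge1$ and $t_0\le1/2$. Let $t\le t_0$ be the largest dyadic number with $Ct<\tau\theta^2/4$, and let $t'$ be the largest dyadic number with $Ct'<\tau\theta^2t^2/162$. By \eqref{eq:lower}, the output is not $\theta$-stationary to accuracy $t'$, and $1/t'$ is bounded by a polynomial in $C$, $1/\tau$, $1/t_0$ and $1/\theta$. Consequently, if $\theta n/\log n\to\infty$, no method reaches accuracy $\varepsilon$ with a number of calls polynomial in $n$ and $1/\varepsilon$. This remains true if the constants in Definition~\ref{def:cert} may deteriorate polynomially with $n$.

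\section{Final Remarks}\label{sec:final}

Under the hypotheses of \cite[Theorem 3.5]{KKL} and with the same oracles, proximal criticality can be replaced by strong stationarity, and the projection by a proximal step. At polynomial cost, the attainable fraction of the subdifferential lies between $1/(4n)$ and $O(\log n/n)$ on general sets, and it equals one for the structured problems of Section~\ref{sec:structured}.

We have not closed the logarithmic gap, and we do not claim that the factor $n^2$ in the number of subgradients is optimal. An iteration with probing is considerably more expensive than a plain projected subgradient step. We have run no numerical experiments, so the best practical choice of the schedule $J_k$ remains open.

\end{document}
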